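# Variable Selection in Linear Regressions with Too Many Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized One Covariate at a Time Multiple Testing (GOCMT) procedure of Sharifvaghefi (2021) tests each of $N$ covariates, observed $T$ times, conditional on principal components of the same covariates. Its theory takes the number of factors as known. This paper asks what else can be put in the conditioning set. In a Gaussian approximate factor model with $T=o(N)$, one can add arbitrary functions of the Gram matrix $XX'$ and of the target variable without generating false discoveries, as long as a large multiple of $\ln N$ degrees of freedom remains. For serially independent idiosyncratic components, the usual Bonferroni critical value keeps its nominal size up to the sharp boundary $T\asymp N/\ln^2N$. In contrast, whenever $T/N$ is bounded away from zero, a single superfluous component can cause nearly $\min(N,T/\ln N)$ false discoveries. The positive results follow from an isoperimetric inequality, with asymptotically optimal constant, for a correlated Gaussian matrix conditioned on its Gram matrix.

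**Keywords:** Variable Selection, Multiple Testing, Over-estimated Number of Factors, Collider Bias, Concentration of Measure

**JEL Classifications:** C12, C38, C52, C55

## 1 Introduction

When candidate regressors share common factors, it is standard to filter out their leading principal components (PCs) before selecting among them. Examples are Kneip and Sarda (2011), Wang (2012) and Fan et al. (2020). Sharifvaghefi (2021) combines this step with the multiple testing procedure of Chudik et al. (2018). The theory of the resulting GOCMT procedure covers $T\asymp N^{\kappa_1}$ with $\kappa_1\le2$, and assumes that the number of factors, $m_0$, is known. For practice, that paper suggests an upper bound $m_{\max}>m_0$, and it also suggests screening the PCs by their significance for the target variable. Neither suggestion is covered by its theory.

These suggestions raise a general question: which controls, computed from the very covariates being tested, can be conditioned on safely? A superfluous PC estimates no factor and need not be separated from its neighbors by an eigenvalue gap. It is also a function of both relevant and irrelevant covariates, so conditioning on it can make them correlated. Dahl et al. (2019) document such collider bias in genomic studies.

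Earlier work on over-estimated factor models deals mainly with a bounded number of extra factors. Moon and Weidner (2015) show that they do not affect the limiting distribution of slope estimators in panels with interactive effects. Barigozzi and Cho (2020) show that they can damage estimates of individual common components. Fan and Liao (2022) replace PCs by projections with predetermined weights.

The closest work is Liao et al. (2026), who use the local laws of Knowles and Yin (2017) to justify inference on one coefficient with a fixed number of extra PCs. They require $N$ proportional to $T$, serially independent errors, and a regular error spectrum without outlying spikes. Their eigenvector bounds hold up to arbitrarily small powers of $T$.

This paper makes three contributions.

1. When $T=o(N)$, the first $m_0$ PCs can be augmented by *any* functions of $XX'$ and the target, and no semi-noise variable is selected. The controls may use all but a multiple of $\ln N$ of the $T$ degrees of freedom. The idiosyncratic components may be serially correlated, and their spectrum need only be bounded above and below. If the controls do not depend on the target, the signals are selected as well.
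2. Under serial independence, the Bonferroni critical value keeps its nominal size over this class of controls if $T\ln^2N/N\to0$ and more than order $\ln^3N$ degrees of freedom remain. It does not if $T\ln^2N/N\to\infty$.
3. If $T/N$ is bounded away from zero, one extra PC can make GOCMT inconsistent, and we find the worst-case order of the number of false discoveries.

Using an upper bound on $m_0$ therefore reduces the range of guaranteed validity from $\kappa_1\le2$ to exactly $\kappa_1<1$. Unlike Liao et al. (2026), we assume Gaussian covariates and strong factors. Remark 2 explains why a distributional restriction is needed to handle arbitrary controls.

Section 2 presents the model and Section 3 the procedure. Section 4 states the assumptions and results, and Section 5 concludes. All proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. $\lambda_l(\cdot)$ is the $l$th largest eigenvalue and $\sigma_{\min}(\cdot)$ is the smallest singular value. We write $\operatorname{sym}(D)=(D+D')/2$, $e_j$ for coordinate vectors, and $\Phi$ for the standard normal distribution function. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The positive constants $c$ and $C$ may change between lines and do not depend on $N$, $T$ or the controls. "W.p.a.1" means with probability approaching one as $N,T\to\infty$.

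## 2 Model Setting

The $T\times N$ matrix of covariates $X=(x_1,\dots,x_N)$ and the target $y$ are generated by

$$X=F\Gamma'+E,\qquad y=X_A\beta+u.\tag{1}$$

Here $F$ is a $T\times m_0$ matrix of unobserved factors, $\Gamma=(\gamma_1,\dots,\gamma_N)'$ holds the loadings, and $E=(\varepsilon_1,\dots,\varepsilon_N)$ holds the idiosyncratic components.

The set $A=\{1,\dots,q\}$, with $q=k+k^*$, consists of $k$ *signals*, for which $\beta_i\ne0$, and $k^*$ *strong-pseudo-signals*, for which $\beta_i=0$. The remaining indices form the set $B$ of *semi-noise variables*. Their idiosyncratic components are independent of those in $A$.

Let $\mathcal H$ be the event that all signals are selected, and $\mathcal G$ the event that no semi-noise variable is selected. An *approximating model* is selected on $\mathcal A_0=\mathcal G\cap\mathcal H$.

## 3 GOCMT with General Controls

### 3.1 The Basic Idea

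The PCs depend on $X$ only through the $T\times T$ matrix $XX'$, which determines $X$ up to a rotation of $\mathbb R^N$. We condition on $XX'$. Every control built from this matrix then becomes non-random, and no eigenvector has to be analyzed.

It remains to show that each covariate still behaves like fresh noise after the conditioning. For independent, identically distributed Gaussian covariates the unknown rotation is uniform, but under heteroskedasticity or cross correlation it is not. We show that when $T/N$ is small, the conditional law nevertheless has almost the same curvature as the original Gaussian law.

### 3.2 The Procedure

Let $\varphi_1,\varphi_2,\dots$ be orthonormal eigenvectors of $XX'$, in decreasing order of eigenvalues. These are the PCs.

A *rule with $d$ degrees of freedom* is a measurable map from $(XX',y)$ to a subspace $\mathcal V\subset\mathbb R^T$ such that

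$$\varphi_1,\dots,\varphi_{m_0}\in\mathcal V,\qquad\dim\mathcal V\le T-d.$$

The rule is *unsupervised* if it depends on $XX'$ alone. For example, one may take the first $\hat m\ge m_0$ PCs, with $\hat m$ chosen from the eigenvalues or by cross-validation. One may add any later PCs that are significant for $y$, partial least squares scores, kernel PCs for a radial kernel, or lags and nonlinear transformations of these.

Given $\mathcal V$, start from $S=\emptyset$ and proceed as follows.

1. Let $M$ be the projector onto the orthogonal complement of $\mathcal V+\operatorname{col}(X_S)$, and let $r$ be its rank. For $j\notin S$, compute the t-ratio of $x_j$ in the regression of $y$ on $\mathcal V$, $X_S$ and $x_j$. It equals

$$t_j=\sqrt{r-1}\,\frac{w'x_j}{\|Px_j\|},\qquad w=\frac{My}{\|My\|},\qquad P=M-ww'.\tag{2}$$

   Set $t_j=0$ if $My=0$, $Mx_j=0$ or $r\le1$.

2. Add to $S$ every $j$ for which $|t_j|$ exceeds the critical value. For a nominal size $p\in(0,1)$, this is $c_p(N,\delta)=\Phi^{-1}(1-p/(2N^\delta))$ in the first stage, and $c_p(N,\delta^*)$ with $\delta^*\ge\delta$ afterwards.
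3. Stop if nothing was added. Otherwise return to step 1.

With $\mathcal V=\operatorname{span}(\varphi_1,\dots,\varphi_{m_0})$, this is GOCMT with the usual degrees-of-freedom correction. The correction matters once $\dim\mathcal V$ is large.

## 4 Asymptotic Properties

### 4.1 Technical Assumptions

Fix constants $0<\mu\le L$ and $\psi\ge1$.

**Assumption 1 (Factors)** *The integer $m_0\ge1$ is fixed, and $\operatorname{vec}(F)$ is centered Gaussian with covariance eigenvalues in $[\mu,L]$.*

**Assumption 2 (Factor loadings)** *The norms $\|\gamma_i\|$ are uniformly bounded, and $\Gamma'\Gamma/N$ has a positive definite limit.*

**Assumption 3 (Idiosyncratic components)** *$E=\Psi^{1/2}Z_0\Sigma^{1/2}$, where $Z_0$ is standard Gaussian and independent of $F$. Moreover, $I_T\preceq\Psi\preceq\psi I_T$, $\mu I_N\preceq\Sigma\preceq LI_N$, and $\Sigma_{ij}=0$ for $i\in A$, $j\in B$.*

**Assumption 4 (Regression)** *The integer $q$ is fixed, $u$ is independent of $(F,E)$, and $\|\mathbb E(uu')\|\le L$.*

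Factors and idiosyncratic components may be serially correlated and heteroskedastic over time. The case $\psi=1$ corresponds to independent, identically distributed rows of $E$. We do not require bounded absolute row sums for $\Sigma$, and $u$ need not be Gaussian.

### 4.2 Theoretical Findings

We begin with the probability bound on which the positive results rest. The subscript $G$ denotes conditioning on $G$.

**Lemma 1** *Let $Z$ be a $T\times n$ standard Gaussian matrix with $T<n$, and let $\mu I_n\preceq\Omega\preceq LI_n$. Put $G=Z\Omega Z'$, $\tau=\operatorname{tr}\Omega$, $\kappa=L/\mu$, $\epsilon=\sqrt{T/n}$, and*

$$\eta=\|G/\tau-I_T\|,\qquad\rho=1-2\kappa\eta-22\kappa^3\epsilon^2.$$

*(i) Suppose $\rho>0$. For every $f$ that is 1-Lipschitz in the Frobenius norm and every $s\ge0$,*

$$\Pr\nolimits_G(f>\operatorname{median}_Gf+s)\le1-\Phi(s\sqrt\rho),\qquad\Pr\nolimits_G(|f-\mathbb E_Gf|>s)\le2e^{-\rho s^2/2}.$$

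*For every locally Lipschitz $f$, $\operatorname{Var}_Gf\le\rho^{-1}\mathbb E_G\|\nabla f\|_F^2$.*

*(ii) There are $c$ and $C$, depending only on $\kappa$, with the following property. If $\epsilon\le c$, then with probability at least $1-Ce^{-T/2}$ we have $\eta\le C\epsilon$, $\rho\ge1-C\epsilon\ge1/2$, and*

$$|\mathbb E_G(w'Za)^2-1|\le C\epsilon\quad\text{for all unit vectors }w\in\mathbb R^T,\ a\in\mathbb R^n.$$

**Remark 1** *For $\Omega=I_n$, part (i) is a form of concentration on the Stiefel manifold, which goes back to Gromov and Milman (1983). Curvature arguments for small perturbations of Haar measure are used by Collins et al. (2009). Here $\Omega$ can be far from a multiple of the identity, and the constant $\rho$ still tends to one when $T/n\to0$. This precision is what allows comparison with a given critical value.*

**Remark 2** *Lemma 1 does not extend to all sub-Gaussian matrices. Suppose that $Z$ consists of random signs and that $\Omega$ is diagonal, with entries linearly independent over the rationals. Then $G_{1t}=\sum_j\Omega_{jj}Z_{1j}Z_{tj}$ reveals every product $Z_{1j}Z_{tj}$. Hence $G$ determines each column of $Z$ up to sign.*

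The next two theorems hold along arbitrary sequences of rules, and therefore uniformly over rules. The first concerns false discoveries.

**Theorem 1** *Let Assumptions 1–4 hold, and use any rule with $d$ degrees of freedom.*

*(i) For every $\delta>\psi$ there are $c_0,C_0>0$ such that $T\le c_0N$ and $d\ge C_0\ln N$ imply $\Pr(\mathcal G)\to1$.*

*(ii) Suppose $\psi=1$, $\delta=1<\delta^*$, $T\ln^2N/N\to0$ and $d/\ln^3N\to\infty$. Then $\liminf\Pr(\mathcal G)\ge1-p$.*

A supervised rule may put $y$ itself in $\mathcal V$, so power cannot be guaranteed for all rules. For unsupervised rules, the usual signal strength condition suffices, with $d$ in place of $T$.

**Theorem 2** *Let Assumptions 1–4 hold, and use any unsupervised rule with $d$ degrees of freedom. There is $c_0>0$ such that, if $T\le c_0N$ and*

$$d\,\min\{1,\beta_1^2,\dots,\beta_k^2\}/\ln N\to\infty,$$

*then $\Pr(\mathcal G\cap\mathcal H^c)\to0$. If in addition the conditions of Theorem 1(i) hold, then $\Pr(\mathcal A_0)\to1$. If those of Theorem 1(ii) hold, then $\liminf\Pr(\mathcal A_0)\ge1-p$.*

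**Remark 3** *With $T=o(N)$ and fixed coefficients, one can filter out all but $\ln^2N$ of the $T$ PCs and still select an approximating model. Also, Theorem 1 of Sharifvaghefi (2021) requires $\delta$ to exceed an unspecified constant. Theorem 1(ii) covers the values $\delta=1$ and $\delta^*=2$, which are recommended there on the basis of simulations.*

Both restrictions on $T$ are sharp. The one in Theorem 1(ii) is needed even with independent, identically distributed idiosyncratic components.

**Proposition 1** *Let Assumptions 1–4 hold with $\Sigma=I_N$, $\Psi=I_T$ and standard Gaussian $u$. Suppose $\delta=1$, $T=o(N)$ and $T\ln^2N/N\to\infty$. Then there is a rule with $\dim\mathcal V=m_0+1$ for which $\Pr(\mathcal G)\to0$.*

When $T$ is at least proportional to $N$, the simplest over-extraction can fail, whatever the value of $\delta$. Suppose $T\ge\underline cN$ for some $\underline c>0$, and consider the following design.

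Let $N$ be even, $F$ and $u$ standard Gaussian, $\Psi=I_T$, $A=\{1,2\}$ and $y=x_1+u$. Take any loadings that satisfy Assumption 2 and come in pairs, $\gamma_{2i-1}=\gamma_{2i}$. For an even $n_1\in[2,N-2]$ and a fixed $\ell\ge1+(2+\underline c^{-1/2})^2$, let

$$\Sigma=I_N+\ell(aa'+vv'),\qquad a=\frac{e_1-e_2}{\sqrt2},\qquad v=\frac1{\sqrt{n_1}}\sum_{j=3}^{n_1+2}(-1)^je_j.\tag{3}$$

The absolute row sums of $\Sigma$ are at most $1+\ell$. The design satisfies Assumptions 1–4 above and Assumptions 1–6 of Sharifvaghefi (2021).

**Theorem 3** *Let $T\ge\underline cN$, and fix $p$ and $\delta>0$.*

*(i) In design (3), let $n_1=o(T/\ln N)$ and condition on the first $m_0+1$ PCs. Then the first stage selects at least $(1-o_p(1))n_1$ semi-noise variables. In particular, $\Pr(\mathcal A_0)\to0$.*

*(ii) In any design satisfying Assumptions 1–4, and for any rule with bounded $\dim\mathcal V$, the first stage selects $O_p(T/\ln N)$ variables.*

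**Remark 4** *If $T/(N\ln N)\to\infty$, we can take $n_1=N-2$. One extra PC then makes GOCMT select almost the entire active set. The design is a worst case, in which two tied eigenvalues of $\Sigma$ separate from the sample bulk as in Baik et al. (2005). The extra PC picks a uniformly random direction in their eigenspace, as in Anderson (1963). Conditioning on it links the signal to a block of covariates whose idiosyncratic components are independent of it.*

## 5 Conclusion

The cost of conditioning on too many PCs is governed by $T/N$. When this ratio tends to zero, nothing computed from $XX'$ and the target can create false discoveries in the Gaussian factor model. When it is bounded away from zero, one extra PC can create nearly $\min(N,T/\ln N)$ of them. An upper bound on the number of factors is then not a safe substitute for a consistent estimate.

We have not determined the best constant $c_0$ for a given condition number. We have also not treated covariates rescaled by their sample standard deviations, or non-Gaussian laws with smooth densities.

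## Appendix

## A Mathematical Derivations

### Additional Notations and Preliminary Results

We use four known results.

**(F1)** Let $e^{-\mathcal U}d\mathrm{vol}$ be a probability measure on a compact connected Riemannian manifold, with $\operatorname{Ric}+\operatorname{Hess}\mathcal U\ge\rho>0$. Then the three inequalities in Lemma 1(i) hold for the intrinsic metric and gradient (Bakry and Émery, 1985; Bakry and Ledoux, 1996; Bakry et al., 2014, Chapters 4, 5 and 8).

**(F2)** Let $Z$ be $T\times n$ standard Gaussian. Then $\Pr(\|Z\|>\sqrt n+\sqrt T+s)\le2e^{-cs^2}$ for $s\ge0$. For $s\ge T$ and $\Omega\succeq0$,

$$\Pr\left(\|Z\Omega Z'-(\operatorname{tr}\Omega)I_T\|>C\|\Omega\|(\sqrt{ns}+s)\right)\le2e^{-s}.$$

The second bound is Bernstein's inequality applied on a $1/4$-net of the unit sphere (Vershynin, 2018, Chapters 2, 4 and 7).

**(F3)** If $D=\mathrm{KL}(\mathbb P\|\mathbb Q)$, then every event $\mathcal E$ satisfies

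$$|\mathbb P(\mathcal E)-\mathbb Q(\mathcal E)|\le\sqrt{D/2},\qquad\mathbb P(\mathcal E)\le\frac{D+\ln2}{\ln(1/\mathbb Q(\mathcal E))}.$$

**(F4)** If $T\to\infty$ and $T/n\to0$, the spectral distribution of $(ZZ'-nI_T)/\sqrt{nT}$ converges in probability to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).

The next lemma separates the factors from the noise. Let $A_0$ be either $A$ or $\emptyset$, let $J$ be its complement in $\{1,\dots,N\}$, and put $n=|J|-m_0$. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of $\operatorname{col}(\Gamma_J)$ in $\mathbb R^J$. Define

$$X^\circ_{A_0}=X_{A_0},\qquad X^\circ_J=F\Gamma_J'+E_JUU'.$$

Let $\mathbb P$ be the law of $(X,u)$ and $\mathbb Q$ the law of $(X^\circ,u)$.

**Lemma A.1** *Under Assumptions 1–4, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le CT/N$ for large $N$.*

*Proof.* Put $\Delta=E_J\Gamma_J(\Gamma_J'\Gamma_J)^{-1}$. The map that sends $(F,E_{A_0},E_J,u)$ to $(X^\circ,u)$ sends $(F+\Delta,E_{A_0}-\Delta\Gamma_{A_0}',E_J,u)$ to $(X,u)$. Given $(E_J,u)$, the shift is non-random and $(F,E_{A_0})$ is Gaussian with covariance at least $\mu I$. By the data processing inequality,

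$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{1+\|\Gamma_{A_0}\|^2}{2\mu}\,\mathbb E\|\Delta\|_F^2.$$

Finally, $\mathbb E\|\Delta\|_F^2\le\psi LT\operatorname{tr}[(\Gamma_J'\Gamma_J)^{-1}]\le CT/N$. ∎

When working under $\mathbb Q$ we drop the superscript from $X^\circ$. Put $\Omega=U'\Sigma_{JJ}U$, whose eigenvalues lie in $[\mu,L]$. Then $E_JU=\Psi^{1/2}Z\Omega^{1/2}$, where $Z$ is standard Gaussian and independent of $(F,E_{A_0},u)$. With $G=Z\Omega Z'$ and $a_j=\Omega^{1/2}U'e_j$,

$$x_j=F\gamma_j+\Psi^{1/2}Za_j\quad(j\in J),\tag{A.1}$$

$$XX'=X_{A_0}X_{A_0}'+F\Gamma_J'\Gamma_JF'+\Psi^{1/2}G\Psi^{1/2}.\tag{A.2}$$

Thus $XX'$ is measurable with respect to $\mathcal F=\sigma(F,E_{A_0},u,G)$. The law of $Z$ given $\mathcal F$ is its law given $G$.

By Assumption 2, every unit vector $b\in\mathbb R^J$ with at most $q$ non-zero entries has $\|U'b\|^2\ge1-C/N$. Hence, for large $N$,

$$\mu/2\le\|\Omega^{1/2}U'b\|^2\le L.\tag{A.3}$$

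### Proof of Lemma 1

Rescale so that $I_n\preceq\Omega\preceq\kappa I_n$. Then $n\le\tau\le\kappa n$.

**Part (i).** Since $\rho>0$, we have $\eta<1/2$, so the eigenvalues of $G$ lie in $[\tau/2,3\tau/2]$.

*Step 1: the conditional law.* The set $\mathcal M=\{Z:Z\Omega Z'=G\}$ is an invertible linear image of a Stiefel manifold. It is compact, and it is connected because $T<n$. Give it the metric induced by the Frobenius inner product.

For symmetric $T\times T$ matrices $D$ and $K$, define $\mathcal T(D)=DZ\Omega$ and $\mathcal L_K(D)=(DK+KD)/2$. The differential of $Z\mapsto Z\Omega Z'/2$ is $\mathcal T^*(V)=\operatorname{sym}(V\Omega Z')$. The normal space of $\mathcal M$ is therefore the range of $\mathcal T$, and

$$\mathcal T^*\mathcal T=\mathcal L_K,\qquad K=Z\Omega^2Z'\succeq G\succeq(\tau/2)I_T.$$

By the coarea formula, the law of $Z$ given $G$ is proportional to $e^{-\mathcal U}d\mathrm{vol}$ on $\mathcal M$, where

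$$\mathcal U(Z)=\tfrac12\|Z\|_F^2+\tfrac12\ln\det\mathcal L_K.$$

If a symmetric $D$ has eigenvalues $d_i$, then $\mathcal L_D$ has eigenvalues $(d_i+d_j)/2$ for $i\le j$. So $D\succeq0$ implies $\mathcal L_D\succeq0$, and

$$\|\mathcal L_K^{-1}\|\le2/\tau,\qquad\|\mathcal L_D\|_*\le T\|D\|_*,\qquad\|\mathcal L_D\|_F^2\le T\|D\|_F^2.\tag{A.4}$$

*Step 2: the second fundamental form.* Consider a geodesic through $Z$ with unit velocity $V$. Its acceleration $\ddot Z$ is normal to $\mathcal M$. Differentiating the constraint twice gives $\mathcal T^*(\ddot Z)=-V\Omega V'$. By polarization,

$$\mathrm{II}(V,W)=-\mathcal T\mathcal L_K^{-1}\operatorname{sym}(V\Omega W').$$

In particular, $\ddot Z=-HZ\Omega$, where

$$H=\mathcal L_K^{-1}(V\Omega V')=\int_0^\infty e^{-sK/2}V\Omega V'e^{-sK/2}\,ds.$$

The integral shows that $H\succeq0$ and $\operatorname{tr}H\le2\kappa/\tau$.

*Step 3: the Ricci curvature.* For an orthonormal tangent basis $\{V_\alpha\}$, the Gauss equation gives

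$$\operatorname{Ric}(V,V)=\operatorname{tr}\Big(H\sum_\alpha V_\alpha\Omega V_\alpha'\Big)-\sum_\alpha\|\mathrm{II}(V,V_\alpha)\|_F^2.$$

Choose the basis to contain the matrices $e_tb_i'$, where $t\le T$ and $b_1,\dots,b_{n-T}$ is an orthonormal basis of the kernel of $Z\Omega$. These matrices contribute $(\sum_ib_i'\Omega b_i)I_T\succeq(\tau-\kappa T)I_T$ to the first sum. The other terms of that sum are positive semidefinite.

For the second sum, use (A.4) and extend $\{V_\alpha\}$ to an orthonormal basis of $\mathbb R^{T\times n}$:

$$\sum_\alpha\|\mathrm{II}(V,V_\alpha)\|_F^2\le\frac2\tau\sum_\alpha\|V\Omega V_\alpha'\|_F^2\le\frac{2T}\tau\|V\Omega\|_F^2\le2\kappa^2\epsilon^2.$$

Therefore

$$\operatorname{Ric}(V,V)\ge\tau\operatorname{tr}H-4\kappa^2\epsilon^2.\tag{A.5}$$

*Step 4: the Hessian of $\mathcal U$.* Along the geodesic,

$$\big(\tfrac12\|Z\|_F^2\big)''=1-\operatorname{tr}(HG)\ge1-\tau\operatorname{tr}H-2\kappa\eta.\tag{A.6}$$

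Also,

$$\dot K=2\operatorname{sym}(V\Omega^2Z'),\qquad\ddot K=2V\Omega^2V'-2\operatorname{sym}(HZ\Omega^3Z').$$

We have $\|\dot K\|_F^2\le4\kappa^3\|G\|\le6\kappa^3\tau$. The first term of $\ddot K$ is positive semidefinite. The second has nuclear norm at most $2\kappa^2\|G\|\operatorname{tr}H\le6\kappa^3$. By (A.4),

$$\big(\tfrac12\ln\det\mathcal L_K\big)''=\tfrac12\operatorname{tr}(\mathcal L_K^{-1}\mathcal L_{\ddot K})-\tfrac12\operatorname{tr}\big[(\mathcal L_K^{-1}\mathcal L_{\dot K})^2\big]\ge-\frac{6\kappa^3T}\tau-\frac{12\kappa^3T}\tau.\tag{A.7}$$

On adding (A.5)–(A.7), the terms $\tau\operatorname{tr}H$ cancel, and $\operatorname{Ric}+\operatorname{Hess}\mathcal U\ge\rho$ everywhere on $\mathcal M$. Intrinsic distances dominate Frobenius distances, and intrinsic gradients are projections of Euclidean gradients. Hence (F1) proves (i).

**Part (ii).** The bounds on $\eta$ and $\rho$ follow from (F2) with $s=T$.

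Put $\xi=\|ZZ'/n-I_T\|$. By (F2), $\mathbb E\xi^4\le C\epsilon^4$ and $\Pr(\xi>C\epsilon)\le2e^{-T}$. The Cauchy–Schwarz inequality gives $\mathbb E[\xi^2\mathbf 1\{\xi>C\epsilon\}]\le C\epsilon^2e^{-T/2}$. By Markov's inequality, $\mathbb E_G\xi^2\le C\epsilon^2$ with probability at least $1-Ce^{-T/2}$. We restrict attention to values of $G$ with these properties.

The conditional law is invariant under $Z\mapsto-Z$, so odd functions have conditional mean zero. For $f=w'Za$, part (i) then gives $\mathbb E_Gf^2\le1/\rho$, which is the required upper bound. Summing over an orthonormal basis of $\mathbb R^T$ gives

$$\mathbb E_G\|Zb\|^2\le2T\|b\|^2\quad\text{for all }b\in\mathbb R^n.\tag{A.8}$$

For the lower bound, put $b=\Omega a$ and consider the vector field

$$Y(Z)=w\,(a'-b'Z'G^{-1}Z),\qquad G=Z\Omega Z'.$$

Since $Y\Omega Z'=0$, the derivative of $G$ along $Y$ vanishes. Differentiating $Z'$, $Z$ and $G^{-1}$ in turn gives

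$$\operatorname{div}Y=-\{1+n-(T+1)\}\,w'G^{-1}Zb.$$

Hence $\langle Z,Y\rangle-\operatorname{div}Y=f-R$, where

$$R=w'\{ZZ'-(n-T)I_T\}G^{-1}Zb.$$

Apply Gaussian integration by parts to $f\chi(G)$, with $\chi$ smooth and compactly supported in the positive definite cone. Since $\chi$ is arbitrary,

$$\mathbb E_Gf^2=1-\mathbb E_G(b'Z'G^{-1}Za)+\mathbb E_G(fR)\tag{A.9}$$

for almost every $G$. By continuity, this holds for all $w$ and $a$ simultaneously.

Because $\|G^{-1}\|\le2/n$, (A.8) bounds the middle term of (A.9) by $C\epsilon^2$ in absolute value. With $G$ held fixed, $R$ is an odd polynomial in $Z$, and

$$\|\nabla R\|_F\le\|G^{-1}\|\big\{2\|Z\|\|Zb\|+\kappa(n\xi+T)\big\}.$$

On $\mathcal M$ we have $\|Z\|^2\le\|G\|\le3\kappa n/2$. The variance inequality in (i), together with (A.8), gives $\mathbb E_GR^2\le C\epsilon^2$. Thus $|\mathbb E_G(fR)|\le C\epsilon$, and (A.9) completes the proof. ∎

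### Proof of Theorem 1

Work under $\mathbb Q$ with $A_0=A$. Then $XX'$, $X_A$, $y$ and $\mathcal V$ are $\mathcal F$-measurable. Restrict to the $\mathcal F$-measurable event on which the conclusions of Lemma 1(ii) hold and $\|X_{A_0}\|^2\le CT$. For small $c_0$, this event occurs w.p.a.1.

*Step 1: the factors are removed.* Let $z$ be a unit vector orthogonal to $\varphi_1,\dots,\varphi_{m_0}$. By (A.2) and Weyl's inequality,

$$cN\|F'z\|^2+\tau(1-\eta)\le z'XX'z\le\lambda_{m_0+1}(XX')\le CT+\psi\tau(1+\eta).$$

So every projector $M$ that annihilates these PCs satisfies

$$\|MF\|\le C(\psi-1+\epsilon)^{1/2}.\tag{A.10}$$

*Step 2: a single test.* Let $M$ be such a projector, $\mathcal F$-measurable, of rank $r\ge d-q$, and with $My\ne0$. Then $w$ and $P$ in (2) are $\mathcal F$-measurable. For $j\in B$ put

$$\zeta_j=\frac{w'\Psi^{1/2}Za_j}{\|a_j\|},\qquad g_j=\frac{\|P\Psi^{1/2}Za_j\|}{\|a_j\|}.$$

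Both are $\sqrt\psi$-Lipschitz in $Z$. Since $\zeta_j$ is odd, zero is a conditional median, and

$$\mathbb Q(|\zeta_j|>s\mid\mathcal F)\le2\big[1-\Phi(s\sqrt{\rho/\psi})\big].$$

Sum Lemma 1(ii) over an orthonormal basis of the range of $P$. Since $\Psi\succeq I_T$, this gives $\mathbb E(g_j^2\mid\mathcal F)\ge(r-1)(1-C\epsilon)$. The conditional variance of $g_j$ is at most $2\psi$. By Lemma 1(i), with conditional probability at least $1-2N^{-2}$,

$$g_j\ge(1-C\epsilon)\sqrt{r-1}-C\sqrt{\ln N}.$$

Combine these bounds with (A.1), (A.3) and (A.10). For every $s>0$,

$$\mathbb Q(|t_j|>s\mid\mathcal F)\le2\left[1-\Phi\left(\frac{(1-\theta)s-\omega}{\sqrt\psi}\right)\right]+\frac2{N^2},\tag{A.11}$$

where $\theta=C(\epsilon+\sqrt{\ln N/d})$ and $\omega=C(\psi-1+\epsilon)^{1/2}$.

*Step 3: all stages.* Consider an auxiliary run of the procedure in which only indices in $A$ may be selected. It has at most $q+1$ stages, counting the last, and its projectors are $\mathcal F$-measurable. If no $j\in B$ exceeds the critical value at any of these stages, the actual run coincides with the auxiliary run and $\mathcal G$ occurs. It therefore suffices to sum (A.11) over at most $(q+1)N$ tests.

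For (i), choose $c_0$ and $C_0$ so that $(1-\theta)\sqrt{\delta/\psi}$ exceeds a fixed number greater than one. We have $c_p^2(N,\delta)\sim2\delta\ln N$, and $\omega$ is bounded. Hence $\mathbb Q(\mathcal G^c)\to0$. The divergence in Lemma A.1 is bounded, so (F3) gives $\mathbb P(\mathcal G^c)\to0$.

For (ii), both critical values $s$ are of order $\sqrt{\ln N}$, and the hypotheses give $s(\theta s+\omega)\to0$. The normal tail in (A.11) is therefore $(1+o(1))[1-\Phi(s)]$. It follows that

$$\mathbb Q(\mathcal G^c)\le(1+o(1))(p+qpN^{1-\delta^*})+o(1)=p+o(1).$$

The divergence in Lemma A.1 now tends to zero, so the same bound holds under $\mathbb P$. ∎

### Proof of Theorem 2

Let $M_0$ be the projector onto $\mathcal V^\perp$, with rank $r_0\ge d$. First work under $\mathbb Q$ with $A_0=\emptyset$. Because the rule is unsupervised, $M_0$ is $\mathcal F$-measurable, and (A.10) holds by the same argument.

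For a fixed unit vector $b$ supported on $A$,

$$M_0Xb=M_0F\Gamma'b+M_0\Psi^{1/2}Z\Omega^{1/2}U'b.$$

The first term has bounded norm. By Lemma 1 and (A.3), the norm of the second has conditional second moment between $cr_0$ and $Cr_0$, and bounded conditional variance. Hence $c\sqrt{r_0}\le\|M_0Xb\|\le C\sqrt{r_0}$ w.p.a.1, with constants independent of $b$. Apply this on a sufficiently fine fixed net of the unit sphere of $\mathbb R^q$. Then, w.p.a.1,

$$cr_0I_q\preceq X_A'M_0X_A\preceq Cr_0I_q.\tag{A.12}$$

By Lemma A.1 and (F3), (A.12) also holds w.p.a.1 under $\mathbb P$, which we use from now on.

For $S\subset A$, let $M_S$ be the projector used in (2). It is a function of $X$, and so is independent of $u$. Taking second moments given $X$ shows that

$$\Xi=r_0^{-1/2}\max_{S\subset A}\big(\|X_A'M_Su\|+\|M_Su\|\big)=O_p(1).$$

Suppose that $S$ omits a signal, and put $\bar S=A\setminus S$. Then $M_Sy=M_SX_{\bar S}\beta_{\bar S}+M_Su$. The Schur complement $X_{\bar S}'M_SX_{\bar S}$ obeys the bounds in (A.12). Consequently,

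$$\max_{i\in\bar S}|t_i|\ge\max_{i\in\bar S}\frac{\sqrt{r_0-q-1}\,|x_i'M_Sy|}{\|M_Sx_i\|\|M_Sy\|}\ge c\,\frac{\sqrt{r_0}\|\beta_{\bar S}\|-C\Xi}{\|\beta_{\bar S}\|+\Xi}.$$

The last expression is nondecreasing in $\|\beta_{\bar S}\|$, and $\|\beta_{\bar S}\|\ge\min\{1,|\beta_1|,\dots,|\beta_k|\}$. So it exceeds both critical values w.p.a.1, simultaneously for all such $S$, and the procedure cannot stop at any of these sets. On $\mathcal G$ it stops at a subset of $A$, which must therefore contain every signal. ∎

### Proof of Proposition 1

By Lemma A.1 and (F3), it suffices to work under $\mathbb Q$ with $A_0=A$. Here $\Omega=I_n$. Write $\varphi=\varphi_{m_0+1}$ and $\lambda=\lambda_{m_0+1}(XX')$.

Let $\mathcal V$ be spanned by the first $m_0$ PCs and the residual from regressing $y$ on the first $m_0+1$ PCs. In the first stage, $w=\pm\varphi$ almost surely.

By (A.2), (F2) and (F4), w.p.a.1,

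$$n+\tfrac32\sqrt{nT}\le\lambda_{m_0+1}(G)\le\lambda\le n+C\sqrt{nT}.$$

The eigenvalue equation reads $F\Gamma_B'\Gamma_BF'\varphi=(\lambda I_T-G-X_AX_A')\varphi$, and its right side has norm $O_p(\sqrt{NT})$. Since $\sigma_{\min}(F)\ge c\sqrt T$ w.p.a.1, we obtain $\|F'\varphi\|=O_p(N^{-1/2})$. It follows that $\varphi'G\varphi=\lambda-O_p(T)\ge n(1+\epsilon)$ w.p.a.1.

Given $\mathcal F$, the vector $Z'\varphi$ is uniform on the sphere of radius $(\varphi'G\varphi)^{1/2}$. So $(\varphi'x_j)_{j\in B}$ has the conditional law of

$$\Gamma_BF'\varphi+(\varphi'G\varphi)^{1/2}\,UU'g/\|U'g\|,$$

where $g$ is standard Gaussian in $\mathbb R^B$. Writing $s=c_p(N,1)$, we have

$$\|U'g\|=\sqrt n+O_p(1),\qquad\max_j|(g-UU'g)_j|=O_p(N^{-1/2}),\qquad\max_j|g_j|=s+O_p(1/s).$$

By (A.1), (A.10) and a union bound, $\max_{j\in B}\|Px_j\|\le\sqrt T+C\sqrt{\ln N}$ w.p.a.1. Both $\sqrt{\ln N/T}$ and $N^{-1/2}$ are $o(\epsilon)$. Hence

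$$\max_{j\in B}|t_j|\ge(1+\epsilon/3)s-O_p(1/s).$$

This exceeds $s$ w.p.a.1, because $\epsilon s^2\to\infty$. ∎

### Proof of Theorem 3

**Part (i).** *Step 1: the extra PC removes one direction of a plane.* The pairing of the loadings gives $\Gamma'a=\Gamma'v=0$. Put $X_0=X\Gamma(\Gamma'\Gamma)^{-1/2}$ and $H=X(a,v)$. Let $W$ be $X$ times an orthonormal basis of the orthogonal complement of $\operatorname{col}(\Gamma,a,v)$.

These three matrices are independent. They have independent Gaussian rows with covariances $\Gamma'\Gamma+I$, $(1+\ell)I_2$ and $I$, respectively. Moreover,

$$XX'=X_0X_0'+D,\qquad D=HH'+WW'.$$

Let $\Pi$ be the projector onto $\operatorname{col}(X_0)$. W.p.a.1, $\sigma_{\min}^2(X_0)\ge cNT$ and $\|W\|^2\le(\sqrt N+2\sqrt T)^2\le(\ell-1)T$. Also,

$$H'H=(1+\ell)TI_2+o_p(T),\qquad\|\Pi H\|=O_p(1),\qquad\|D\|=O_p(T).$$

Write $\lambda_l=\lambda_l(XX')$. For $l\le m_0$, we have $\lambda_l\ge cNT$ and $\lambda_l(I-\Pi)\varphi_l=(I-\Pi)D\varphi_l$. Hence $\|(I-\Pi)\varphi_l\|=O_p(1/N)$ and $\|H'\varphi_l\|^2=o_p(T)$.

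Now consider $\varphi=\varphi_{m_0+1}$. The matrix $(X_0,H)$ differs by $O_p(1)$ in norm from $(X_0,(I-\Pi)H)$, whose two blocks are orthogonal. By Weyl's inequalities,

$$(1+\ell-o_p(1))T\le\sigma_{\min}^2\big((X_0,H)\big)\le\lambda_{m_0+1}\le\|D\|.$$

The equation $X_0X_0'\varphi=(\lambda_{m_0+1}I-D)\varphi$ then gives $\|X_0'\varphi\|^2=O_p(T/N)$. Therefore

$$\|H'\varphi\|^2=\lambda_{m_0+1}-\|X_0'\varphi\|^2-\|W'\varphi\|^2\ge(2-o_p(1))T.$$

For the first-stage projector $M$,

$$H'MH=(1+\ell)TI_2-H'\varphi\varphi'H+o_p(T).$$

Its two eigenvalues thus differ by at least $T$ w.p.a.1.

*Step 2: the direction is random.* Let $O_\vartheta$ rotate $\operatorname{span}(a,v)$ through an independent uniform angle $\vartheta$ and fix its orthogonal complement. Then $(XO_\vartheta,u)$ has the same law as $(X,u)$, and it yields the same $M$. For $3\le j\le n_1+2$, the quantity $x_j'My$ therefore has the law of

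$$h_j(\vartheta)=(XO_\vartheta e_j)'M(XO_\vartheta e_1+u).$$

Given $(X,u)$, this is a trigonometric polynomial of degree at most two. Its second harmonic is

$$\pm(2n_1)^{-1/2}(O_\vartheta v)'X'MX(O_\vartheta a).$$

The amplitude of this harmonic is $(2n_1)^{-1/2}$ times half the eigenvalue gap of $H'MH$. By Step 1, the coefficient $\alpha_j$ of $e^{2i\vartheta}$ satisfies $|\alpha_j|\ge T/(6\sqrt{n_1})$ w.p.a.1.

Factor $|h_j(\vartheta)|=|\alpha_j|\prod_{l=1}^4|e^{i\vartheta}-z_l|$ with complex roots $z_l$. If the product is at most $s$, one of its factors is at most $s^{1/4}$. Hence

$$\Pr\big(|h_j|\le s|\alpha_j|\mid X,u\big)\le Cs^{1/4}.$$

W.p.a.1, $\|x_j\|\|y\|\le CT$ for all $j$. On this event, $|t_j|\le c_p(N,\delta)$ implies $|x_j'My|\le C\sqrt{T\ln N}$. So, uniformly in $3\le j\le n_1+2$,

$$\Pr\big(|t_j|\le c_p(N,\delta)\big)\le C(n_1\ln N/T)^{1/8}+o(1)\to0.$$

Markov's inequality, applied to the fraction of these $n_1$ variables that is not selected, proves (i).

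**Part (ii).** Since $w\perp\varphi_1,\dots,\varphi_{m_0}$, Weyl's inequality and (F2) give

$$\sum_j(w'x_j)^2\le\lambda_{m_0+1}(XX')\le\|E\|^2=O_p(T).$$

Let $\Pi$ now be the projector onto $\mathcal V+\operatorname{col}(F,y)$, which has bounded rank. Then

$$\|Px_j\|^2\ge\|\varepsilon_j\|^2-\|\Pi\varepsilon_j\|^2,\qquad\sum_j\|\Pi\varepsilon_j\|^2\le C\|E\|^2=O_p(T).$$

Also, $\min_j\|\varepsilon_j\|^2\ge\mu T/2$ w.p.a.1. Hence $\|Px_j\|^2\ge\mu T/4$ for all but $O_p(1)$ indices. Over the indices that satisfy this bound, (2) gives $\sum_jt_j^2=O_p(T)$. At most $O_p(T/\ln N)$ of them can exceed $c_p(N,\delta)$. ∎
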